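# Between two source location problems: at most $t$ sources per node

Claude

*Autonomous unpublished manuscript*

## Abstract

In *Source Location* (SL) one buys a cheapest set of sources in an undirected network so that every node can send its demand to the sources. In the *Single Assignment* variant (SASL), each node must send its whole demand to one source. We study the problems $t$-SL between the two, where each node may use at most $t$ sources.

For uniform costs, the restriction increases the optimum of SL by a factor of at most $t/(t-1)$ for every $t\ge 2$. This is tight, and for $t=1$ the factor is unbounded. For uniform costs we also solve $t$-SL in polynomial time for every fixed $t$.

For general costs and uniform demands, both SL and SASL are in P. We show that in this case $t$-SL, for every fixed $t\ge2$, is equivalent to the general problem of covering by $(t-1)$-tuples. Thus on $n$ nodes the case $t=2$ admits ratio $\ln n+1$, ratio $(1-\varepsilon)\ln n$ for it is NP-hard, and every fixed $t\ge3$ is at least as hard to approximate as Min-Rep. For general costs and general demands, Min-Rep-hardness begins already at $t=2$.

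## 1 Introduction

Let $G=(V,E)$ be an undirected graph on $n$ nodes with integral edge capacities $u(e)$. Each node $v$ has a cost $c(v)\ge0$ and an integral demand $d(v)\ge0$. We write $\lambda(v,A)$ for the value of a maximum flow between $v$ and a set $A\subseteq V$, with $\lambda(v,A)=\infty$ if $v\in A$. Given an integer $t\ge1$, a set $S$ *serves* $v$ if some $A\subseteq S$ with $|A|\le t$ has $\lambda(v,A)\ge d(v)$. The problem $t$-SL asks for a minimum-cost set $S$ that serves all nodes.

Kortsarz and Nutov [13] treat the two extreme cases side by side. The case $t=\infty$ is *Source Location* (SL), and the case $t=1$ is *Single Assignment Source Location* (SASL). An intermediate value of $t$ describes users who can keep their data on two or three servers, but not on all of them. We ask how much this restriction costs, and whether the intermediate problems are as tractable as the extreme ones. As far as we know, neither question has been studied.

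SASL is in P [17]. SL is in P if the costs are uniform or the demands are uniform [18, 1]. In general SL admits ratio $\ln D+1$, where $D=\sum_v d(v)$, and logarithmic hardness is known [2, 15]. It also admits ratio $O(\max_v d(v))$ [14]. The closest model we know with two servers per user is that of Johnson et al. [10]. There the routes to the two servers must be disjoint shortest paths, so feasibility is not a cut condition.

We compare $t$-SL with the following problem.

**$r$-Cover**
*Input:* A groundset $B$ with costs, and clients, each with a nonempty list of subsets of $B$ of size at most $r$.
*Output:* A minimum-cost $S\subseteq B$ that contains a member of every list.

Here 1-Cover is Set-Cover. The problem 2-Cover is Set Cover with Pairs [8], and it includes Min-Rep, which is defined in Section 5.

We say that one problem *reduces* to another if a polynomial time map of instances preserves the optimum, and solutions can be mapped back in polynomial time at no greater cost. A problem is *Min-Rep-hard* if Min-Rep reduces to it. By [12], such a problem has no $2^{\log^{1-\varepsilon}n}$-approximation for any fixed $\varepsilon>0$, unless $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{\mathrm{polylog}\,n})$.

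Let $\tau_t$ denote the minimum size of a feasible solution to $t$-SL. On a path with unit capacities and all demands 2, we have $\tau_\infty=2$ and $\tau_1=n$. Allowing a second source per node brings the gap down to a factor of 2.

**Theorem 1.1** *Let $t\ge2$ and let $S\subseteq V$ with $|S|\ge2$. One can find in polynomial time a set $S'\supseteq S$ with*
$$|S'|\le |S|+\left\lfloor\frac{|S|-2}{t-1}\right\rfloor,$$
*and for every $v\in V$ a set $A_v\subseteq S'$ with $|A_v|\le t$ and $\lambda(v,A_v)\ge\lambda(v,S)$. Hence $\tau_t\le\tau_\infty+\lfloor(\tau_\infty-2)/(t-1)\rfloor$ whenever $\tau_\infty\ge2$. For every value $\tau_\infty\ge t+1$, equality holds on some tree with unit capacities and uniform demands.*

Taking $t=2$ also relates SL directly to SASL. After doubling the number of sources, every node gets at least half of its former flow from a single source.

**Theorem 1.2** *With uniform costs, $t$-SL can be solved using $O(n^{t+2})$ max-flow computations. If $t$ is part of the input, then the uniform-cost problem has a PTAS, but it is NP-hard and W[1]-hard in $t$, even for uniform demands.*

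With general costs the intermediate problems behave differently from the extreme ones. For fixed $t$, listing all $t$-tuples shows that $t$-SL is a special case of $t$-Cover. Our main result is that uniform demands lower the size of the tuples by one, and that the resulting covering problem is completely general.

**Theorem 1.3** *For every fixed $t\ge2$, $t$-SL with uniform demands and $(t-1)$-Cover reduce to each other. Moreover, for uniform demands and general costs:*

*(i) 2-SL admits a $(\ln n+1)$-approximation algorithm, and ratio $(1-\varepsilon)\ln n$ is NP-hard for every $\varepsilon>0$;*

*(ii) $t$-SL is Min-Rep-hard for every fixed $t\ge3$.*

**Theorem 1.4** *With general costs and general demands, 2-SL is Min-Rep-hard.*

All our hard instances have polynomially bounded capacities and demands. In the following summary, the two middle columns are new.

| | $t=1$ (SASL) | $t=2$ | fixed $t\ge3$ | $t=\infty$ (SL) |
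|---|---|---|---|---|
| uniform costs | P | P | P | P |
| uniform demands | P | ratio $\ln n+1$, tight | Min-Rep-hard | P |
| general | P | Min-Rep-hard | Min-Rep-hard | ratio $\ln D+1$ |

We write $A+x$ for $A\cup\{x\}$. Let $\delta(X)$ be the set of edges with exactly one end in $X$, and let $g(X)=u(\delta(X))$. For all $X,Y\subseteq V$,
$$g(X)+g(Y)\ge g(X\cap Y)+g(X\cup Y),\tag{1}$$
$$g(X)+g(Y)\ge g(X-Y)+g(Y-X).\tag{2}$$
For $v\notin A$ we have $\lambda(v,A)=\min\{g(Y):v\in Y,\ Y\cap A=\emptyset\}$. By (1), the nondecreasing function $\lambda(v,\cdot)$ is submodular on subsets of $V-v$.

Sections 2–5 contain the proofs of the four theorems, in order.

## 2 Proof of Theorem 1.1

Let $T$ be a Gomory–Hu tree of the network [7]. This is a tree on $V$ such that, for each of its edges $xy$, the components of $T-xy$ form a minimum $xy$-cut of $G$. It can be computed with $n-1$ max-flow computations. The next lemma is a form of the usual contraction property of these cuts.

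**Lemma 2.1** *Let $v\in V$ and $A,Q\subseteq V$. Suppose that for every $a\in A$ the path in $T$ from $v$ to $a$, including its ends, meets $Q$. Let $A'$ consist of the first node of $Q$ on each of these paths. Then $|A'|\le|A|$ and $\lambda(v,A')\ge\lambda(v,A)$.*

**Proof:** The bound on $|A'|$ is clear, and we may assume $v\notin A'$. For $x\in A'$, let $y$ precede $x$ on the path from $v$, and let $C_x$ be the component of $T-xy$ containing $x$. The sets $C_x$ cover $A$, and none of them contains $v$.

Take $Y\ni v$ with $Y\cap A'=\emptyset$ and $g(Y)=\lambda(v,A')$. The set $C_x-Y$ contains $x$ but not $y$, so $g(C_x-Y)\ge g(C_x)$. By (2), $g(Y-C_x)\le g(Y)$. The set $Y-C_x$ still contains $v$ and misses $A'$, so we can remove all the sets $C_x$ in turn. The final set contains $v$, misses $A$, and has cut capacity at most $\lambda(v,A')$. □

Root $T$ at some $s_0\in S$. Start with $S'=S$ and scan the nodes of $V-S$ in postorder. Add the scanned node $x$ to $S'$ if at least $t$ nodes of $S'$ below $x$ can be reached from $x$ without passing through another node of $S'$. For $t=2$ this is the familiar closure under lowest common ancestors.

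Suppose that $\ell$ nodes are added. Map each node of $S'-s_0$ to its nearest proper ancestor in $S'$. Every added node has at least $t$ preimages, and $s_0$ has at least one. Thus $t\ell+1\le|S|+\ell-1$, which gives $\ell\le(|S|-2)/(t-1)$.

For $v\in S'$ let $A_v=\{v\}$. For $v\notin S'$ let $A_v$ be the set of neighbors in $T$ of the component of $T-S'$ that contains $v$. The top node $x$ of this component was not added. So $A_v$ consists of the parent of $x$ and at most $t-1$ nodes below $x$. Lemma 2.1, with $A=S$ and $Q=S'$, gives $\lambda(v,A_v)\ge\lambda(v,S)$.

For tightness, let $\sigma\ge t+1$ and $\ell=\lfloor(\sigma-2)/(t-1)\rfloor$. Attach $\sigma$ leaves to a path on $\ell$ nodes so that every node of the path has degree at least $t+1$. This is possible because $\sigma\ge\ell(t-1)+2$. Let all capacities be 1 and all demands be $t+1$. Every leaf must be a source, and the leaves suffice for SL, so $\tau_\infty=\sigma$. Any $t$ nodes other than $v$ receive at most $t$ flow units from $v$, so $\tau_t=\sigma+\ell$. This proves Theorem 1.1.

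**Remark** There is no such bound in digraphs. Take $t+1$ nodes, each with a unit arc to every one of the remaining nodes, and let every node require $t+1$ incoming flow units. Then $\tau_\infty=t+1$ and $\tau_t=n$.

## 3 Proof of Theorem 1.2

We use the standard bottom-up rule for hitting subtrees of a tree. Subtree hypergraphs appear in source location in [3, 9, 16]. Here Lemma 2.1 shows that the Gomory–Hu tree can be used for every $t$.

Root $T$ at an arbitrary node. Let $T_x$ consist of $x$ and its descendants, and let $p(x)$ be the parent of $x$. For the current solution $S$, put $Q_x=(S\cap T_x)+p(x)$. If $x$ is the root, put $Q_x=S$.

The algorithm starts with $S=\emptyset$ and scans the nodes in postorder. It adds $x$ to $S$ if $Q_x$ fails to serve some node of $T_x$. Each of the $O(n^2)$ tests takes $O(n^t)$ max-flow computations. The set $S\cap T_x$ does not change after $x$ has been scanned.

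**Lemma 3.1** *After $x$ has been scanned, $Q_x$ serves all nodes of $T_x$. If $x$ was added, then $S\cap T_x$ serves them.*

**Proof:** If $x$ was not added, this is the outcome of the test. If $x$ was added, then $S\cap T_x$ contains $x$, and it contains $Q_y$ for every child $y$ of $x$. The statement follows by induction. □

In particular, the output $S$ is feasible. For $x\in S$, obtain $R_x$ from $T_x$ by deleting $T_z$ for every $z\in(S\cap T_x)-x$. These $|S|$ sets are pairwise disjoint, so the next lemma shows that $S$ is optimal.

**Lemma 3.2** *Every feasible solution meets $R_x$ for every $x\in S$.*

**Proof:** Let $Q=Q_x-x$ be the set that was tested at $x$, and let $v\in T_x$ be a node that $Q$ does not serve. By Lemma 3.1, $Q$ serves all nodes of the deleted sets $T_z$. Hence $v\in R_x$. Every path in $T$ from $v$ to $V-R_x$ meets $Q$. So if $V-R_x$ served $v$, then by Lemma 2.1 so would $Q$. □

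Now let $t$ be part of the input, and fix $\varepsilon>0$. If $t-1<1/\varepsilon$, run the algorithm above. Otherwise solve SL exactly [18, 1] and apply Theorem 1.1; a solution with at most one node needs no change. This is a PTAS.

For hardness we start from the problem of finding an independent set of size $t\ge2$, which is NP-hard and W[1]-hard in $t$ [6]. Let $H$ be a graph with $W\ge1$ edges, and give these edges capacity 1. Join a new node $h$ to every node $z$ of $H$ by an edge of capacity $2W-\deg_H(z)\ge W$. Let all demands be $k=2Wt$.

Every node $z$ of $H$ has $g(\{z\})=2W<k$ and must be a source. It suffices to show that $V(H)$ serves $h$ exactly when $H$ has an independent set of size $t$.

If $A\subseteq V(H)$ spans $e(A)$ edges, then $\lambda(h,A)\le g(A)=2W|A|-2e(A)$. So $|A|\le t$ and $\lambda(h,A)\ge k$ force $A$ to be independent and of size $t$.

Conversely, let $A$ be such a set, and let $Y\ni h$ miss $A$. If $Y=V-A$, then $g(Y)=k$. Otherwise $\delta(Y)$ contains the edges from $h$ to $A$, of total capacity at least $k-W$, and one more edge at $h$. So again $g(Y)\ge k$. This proves Theorem 1.2.

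## 4 Proof of Theorem 1.3

Fix $t\ge2$ and let all demands equal $k\ge1$. We first reduce $t$-SL to $(t-1)$-Cover. The idea is that a node never has to ask for the weakest of its $t$ sources. That source has demand $k$ itself, and one of the sources that serve it can take its place.

A *supplier* of $v$ is an inclusion-minimal set $X$ with $\lambda(v,X)\ge k$ and $|X|\le t$. If $|X|<t$, the *core* of $X$ is $X$ itself. If $|X|=t$, fix a node $b\in X$ that maximizes $\lambda(v,X-b)$. We call $b$ the *weak node* of $X$, and $X-b$ its *core*. A *core of $v$* is the core of a supplier of $v$.

In the next two lemmas, $X=A+b$ is a supplier of $v$ of size $t$, with weak node $b$ and core $A$. By minimality, $v\notin X$ and $\lambda(v,b)<k$. Put
$$\beta=\lambda(v,b),\qquad \eta=\frac{k-\beta}{t-1}>0.$$
Let $C$ be an inclusion-minimal set with $b\in C$, $v\notin C$ and $g(C)=\beta$.

**Lemma 4.1** *$\lambda(v,A)\ge k-\eta$ and $A\cap C=\emptyset$.*

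**Proof:** The function $\varphi(Z)=\min\{k,\lambda(v,Z)\}$ is submodular on subsets of $X$. So adding $x\in A$ to any subset of $X-x$ increases $\varphi$ by at least
$$\varphi(X)-\varphi(X-x)\ge k-\lambda(v,A)>0.$$
Adding the $t-1$ nodes of $A$ to $\{b\}$ one at a time gives $k-\beta\ge(t-1)(k-\lambda(v,A))$, which is the first claim. We also get $\lambda(v,\{b,x\})>\beta=g(C)$ for every $x\in A$, and hence $x\notin C$. □

**Lemma 4.2** *Suppose that $Z\subseteq V$ meets $C$ and that $\lambda(b,Z)\ge\beta+(|Z|-1)\eta$. Then $\lambda(v,A+z)\ge k$ for some $z\in Z\cap C$.*

**Proof:** Let $Z\cap C=\{z_1,\dots,z_s\}$, and suppose the conclusion fails. Then for each $i$ there is a set $Y_i\ni v$ that misses $A+z_i$ and has $g(Y_i)<k$. Since $\lambda(v,A+b)\ge k$, each $Y_i$ contains $b$.

For $i\ge2$, the set $(Y_1\cap\dots\cap Y_{i-1})\cup Y_i$ contains $v$ and misses $A$. By Lemma 4.1 its cut capacity is at least $k-\eta$. So (1) gives
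$$g(Y_1\cap\dots\cap Y_i)<g(Y_1\cap\dots\cap Y_{i-1})+\eta.$$
Hence $Y=Y_1\cap\dots\cap Y_s$ satisfies
$$g(Y)<k+(s-1)\eta.\tag{3}$$
The set $Y$ contains $v$ and $b$, and misses $A$ and $Z\cap C$.

Suppose that $Z\subseteq C$. The set $Y-C$ contains $v$ and misses $A+b$, so $g(Y-C)\ge k$. The set $C-Y$ contains $Z$ but not $b$, so $g(C-Y)\ge\beta+(s-1)\eta$. By (2), $g(Y)\ge k+(s-1)\eta$, contrary to (3).

Suppose now that $Z\not\subseteq C$, so $|Z|\ge s+1$. The set $Y\cap C$ contains $b$ and misses $Z$, so $g(Y\cap C)\ge\beta+s\eta$. By Lemma 4.1, the set $Y\cup C$ misses $A$, and since it contains $v$ we have $g(Y\cup C)\ge k-\eta$. By (1), $g(Y)\ge k+(s-1)\eta$, again contrary to (3). □

Lemma 4.2 replaces a weak node once that node is served. The next proof shows that these replacements cannot depend on each other in a cycle.

**Lemma 4.3** *A set $S$ is feasible for $t$-SL if, and only if, it contains a core of every node.*

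**Proof:** A feasible set contains a supplier of every node, and hence a core.

Conversely, suppose that $S$ contains a core of every node but leaves some nodes unserved. For each unserved node, fix one of its cores in $S$ and a supplier that has this core. The supplier has size $t$, since otherwise it would lie in $S$. So each unserved node has associated objects $A,b,\beta,\eta,C$ as above, with $A\subseteq S$. Choose an unserved node $v$ with $|C|$ minimum, and let these five symbols refer to $v$.

Let $Z$ be any set with $|Z|\le t$ and $\lambda(b,Z)\ge k$. It meets $C$, because $b\in C$ and $g(C)<k$. As $k=\beta+(t-1)\eta$, Lemma 4.2 gives $z\in Z\cap C$ with $\lambda(v,A+z)\ge k$. Since $v$ is unserved, $z\notin S$. Thus every such $Z$ meets $C-S$.

It follows that $b$ is unserved. Let $A',b',\beta',\eta',C'$ be its associated objects, so $b'\in C'$ and $b\notin C'$. Taking $Z=A'+b'$ shows that $b'\in C$.

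We claim that $v\in C'$. Otherwise $C\cup C'$ contains $b$ but not $v$, so $g(C\cup C')\ge\beta$, and (1) gives $g(C\cap C')\le\beta'$. The set $C\cap C'$ contains $b'$ but not $b$, so the minimality of $C'$ implies $C'\subseteq C-b$. This contradicts the choice of $v$.

So $C'$ separates $v$ from $b$. Hence $\beta'\ge\beta$ and $\eta'\le\eta$. Lemma 4.1, applied to $b$, gives
$$\lambda(b,A')\ge k-\eta'\ge k-\eta=\beta+(|A'|-1)\eta.$$

Next, $A'$ meets $C$. Otherwise $C-C'$ contains $b$ and misses $A'+b'$, so $g(C-C')\ge k$. Also $C'-C$ contains $v$ but not $b$, so $g(C'-C)\ge\beta$. Then (2) gives $\beta'\ge k$, which is false.

We can therefore apply Lemma 4.2 to $Z=A'\subseteq S$. It shows that $S$ serves $v$, a contradiction. □

All cores can be listed using $O(n^{t+1})$ max-flow computations. This gives the first reduction.

**Corollary 4.4** *For fixed $t\ge2$ and uniform demands, one can construct in polynomial time an instance of $(t-1)$-Cover with groundset $V$ and $n$ clients that has the same feasible solutions as $t$-SL.*

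For $t=2$ this is weighted Set-Cover with $n$ elements, for which the greedy algorithm has ratio $\ln n+1$ [4].

We now turn to the opposite reduction, and start from a slightly more general problem. Each client $j$ has a nonempty set of *options*, and distinct clients have disjoint sets of options. Each option $o$ has a set $\Gamma_o\subseteq B$ with $|\Gamma_o|\ge t-1$. A set $S\subseteq B$ *satisfies* $j$ if $|S\cap\Gamma_o|\ge t-1$ for some option $o$ of $j$, and all clients must be satisfied. This includes $(t-1)$-Cover: pad each listed set to size exactly $t-1$ with new elements of cost zero.

The network has a hub $h$, the nodes of $B$, a node $v_j$ for each client, and a node $a_o$ for each option. Every node of $B+h$ also gets $t$ private leaves. For each option $o$, join $a_o$ to every $b\in B-\Gamma_o$ by a *conflict edge* of capacity 1. Let $W$ be the number of conflict edges, and let $w(z)$ be the number of them at a node $z$. Put
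$$L=2W+1,\qquad P=L+t-1,\qquad k=tP=L+(t-1)(P+1).$$
The remaining edges form a spanning tree:

- $hv_j$ has capacity $k-W-1$, for each client $j$;
- $v_ja_o$ has capacity $L-w(a_o)$, for each option $o$ of $j$;
- $hb$ has capacity $P+1-w(b)$, for each $b\in B$;
- each edge to a private leaf has capacity $P$.

Every tree edge has capacity at least $W+1$. All demands are $k$. The nodes of $B$ keep their costs, and $h$ and the nodes $v_j$ have cost $c(B)+1$. The set $F$ of all option nodes and private leaves has cost zero.

**Lemma 4.5** *For $S\subseteq B$, the set $S\cup F$ is feasible for $t$-SL if, and only if, $S$ satisfies all clients.*

**Proof:** The nodes of $F$ are sources, and each node of $B+h$ is served by its private leaves. We show that $S\cup F$ serves $v_j$ exactly when $S$ satisfies $j$.

Let $A\subseteq S\cup F$ with $|A|\le t$ and $\lambda(v_j,A)\ge k$. The set formed by $v_j$ and its option nodes has cut capacity at most $k-1$. So $a_o\in A$ for some option $o$ of $j$.

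For $x\in A$, let $Z_x$ consist of $x$ and its private leaves, if it has any. Then $g(Z_x)$ equals $L$ for an option node, $P$ for a private leaf, and $P+1$ for a node of $B$. Hence
$$k\le g\Big(\bigcup_{x\in A}Z_x\Big)\le\sum_{x\in A}g(Z_x)\le L+(t-1)(P+1)=k.$$
Equality in the third inequality means that $A-a_o$ consists of $t-1$ nodes of $B$. Equality in the second then means that none of them has a conflict edge to $a_o$. Thus $A-a_o\subseteq S\cap\Gamma_o$.

Conversely, let $o$ be an option of $j$, and let $B'\subseteq S\cap\Gamma_o$ have size $t-1$. Put $A=B'+a_o$, and let $Y\ni v_j$ miss $A$. If $h\notin Y$, then the edges $hv_j$ and $v_ja_o$ already give $g(Y)\ge k$.

If $h\in Y$, then $\delta(Y)$ contains the $t$ tree edges $v_ja_o$ and $hb$, $b\in B'$. Their total capacity is $k-w(A)$, where $w(A)=\sum_{x\in A}w(x)$. No conflict edge has both ends in $A$, so exactly $w(A)\le W$ conflict edges meet $A$. If all of them lie in $\delta(Y)$, then $g(Y)\ge k$. Otherwise one of them has an end $z\notin A\cup Y$. The tree path from $h$ to $z$ then has an edge in $\delta(Y)$, and this path uses none of the $t$ edges above. That edge has capacity more than $W$, so again $g(Y)\ge k$. □

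A solution that uses $h$ or some $v_j$ costs more than $B$, and $B$ satisfies all clients. Thus $(t-1)$-Cover reduces to $t$-SL with uniform demands. Part (ii) follows, since Min-Rep is a special case of $(t-1)$-Cover for $t\ge3$.

For the hardness in part (i), take a Set-Cover instance. Let $B$ be its family of sets, and make each element a client with one option, consisting of the sets that contain this element. For $t=2$ and $N$ elements, the network has $3|B|+2N+3$ nodes. For every $\varepsilon>0$, it is NP-hard to approximate Set-Cover within $(1-\varepsilon)\ln n_0$, where $n_0$ is the size of the instance [5, Corollary 1.5]. Since $n=O(n_0)$, Theorem 1.3 follows.

## 5 Proof of Theorem 1.4

We use the following formulation.

**Min-Rep**
*Input:* A bipartite graph $J$ whose sides are partitioned as $A=A_1\cup\dots\cup A_p$ and $B=B_1\cup\dots\cup B_q$. A pair $(j,i)$ is a *superedge* if $J$ has an edge between $A_j$ and $B_i$.
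*Output:* A smallest $S\subseteq A\cup B$ that, for every superedge $(j,i)$, contains both ends of some edge between $A_j$ and $B_i$.

In Section 4, each client spent one of its sources on a free option node. Now both sources must come from $A\cup B$, so we need a different network.

Build a tree with root $h$ as follows. For every $j\le p$ there is a path $x_{j,0},x_{j,1},\dots,x_{j,q},h$, and the nodes of $A_j$ are children of $x_{j,0}$. There is one more path $y_1,\dots,y_q,h$, and the nodes of $B_i$ are children of $y_i$. In this section, $T_z$ consists of $z$ and its descendants in this tree.

We add two kinds of non-tree edges. First, every pair $a\in A$, $b\in B$ that is not adjacent in $J$ is joined by a *conflict edge* of capacity 1. Let $W$ be the number of these edges. Second, for all $1\le j\le p$ and $1\le s\le q$ there is a *rung* $x_{j,s}y_s$ of capacity $K=4W+q$. Let $U=pqK+W$ be the total capacity of the non-tree edges, and let $M=3U+q$.

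Define nonnegative numbers
$$\theta(a)=0\ \ (a\in A),\qquad \theta(b)=q+1-i\ \ (b\in B_i),$$
$$\theta(x_{j,s})=sK+2W,\qquad \theta(y_s)=sK-2W.$$
For $z\ne h$, the only tree edge in $\delta(T_z)$ is the edge from $z$ to its parent. Choose its capacity so that
$$g(T_z)=M+\theta(z).$$
Every tree edge then has capacity at least $M-U$.

For each superedge $(j,i)$, set $d(x_{j,i})=2M+q+1-i$. All other demands are zero. The nodes of $A\cup B$ have cost 1, and all other nodes have cost $|A|+|B|+1$.

**Lemma 5.1** *Let $(j,i)$ be a superedge, let $v=x_{j,i}$, and let $Z\subseteq A\cup B$ with $|Z|\le2$. Then $\lambda(v,Z)\ge d(v)$ if, and only if, $Z$ consists of the ends of an edge of $J$ between $A_j$ and $B_i$.*

**Proof:** Suppose that $\lambda(v,Z)\ge d(v)$. The set $T_{x_{j,q}}$ contains $v$, and its cut capacity is $M+qK+2W\le2M<d(v)$. So $Z$ contains some $a\in A_j$. Since $g(\{a\})=M$, the set $Z$ has a second node $b$, with $g(\{b\})\ge M+q+1-i$. Thus $b\in B_s$ for some $s\le i$.

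If $s<i$, then $T_{x_{j,s}}\cup T_{y_s}$ contains $Z$ but not $v$. Its two parts are joined by $s$ rungs, so its cut capacity is at most
$$(M+sK+2W)+(M+sK-2W)-2sK=2M<d(v).$$
Hence $s=i$. Now $g(\{a\})+g(\{b\})=d(v)\le g(\{a,b\})$, so no conflict edge joins $a$ and $b$. That is, $ab$ is an edge of $J$.

Conversely, let $ab$ be an edge of $J$ with $a\in A_j$ and $b\in B_i$, and let $Y\ni v$ miss $a$ and $b$. The tree paths from $v$ to $a$ and from $v$ to $b$ are edge-disjoint, and each has an edge in $\delta(Y)$. If $\delta(Y)$ has at least three tree edges, then $g(Y)\ge3(M-U)=2M+q\ge d(v)$.

Otherwise $\delta(Y)$ has exactly two tree edges. They are the parent edges of two nodes
$$z\in\{a,x_{j,0},\dots,x_{j,i-1}\},\qquad z'\in\{x_{j,i},\dots,x_{j,q},\,y_q,\dots,y_i,\,b\}.$$
An edge lies in $\delta(Y)$ precisely when the tree path between its ends uses exactly one of these two edges. So $\delta(Y)$ is the symmetric difference of $\delta(T_z)$ and $\delta(T_{z'})$. As in Karger's treatment of cuts that cross a tree twice [11], this gives
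$$g(Y)-2M=\theta(z)+\theta(z')-2\omega,\tag{4}$$
where $\omega$ is the capacity of $\delta(T_z)\cap\delta(T_{z'})$. Only non-tree edges contribute to $\omega$. We check that the right side of (4) is at least $q+1-i$.

- If $z=a$ and $z'=b$, then $\omega=0$, and the right side equals $q+1-i$.
- If $z=a$ and $z'\ne b$, then $\omega\le W$ and $\theta(z')\ge K-2W$. The right side is at least $K-4W=q$.
- If $z=x_{j,s}$ and $z'=b$, then $\omega\le W$ and $\theta(z)\ge2W$. The right side is at least $q+1-i$.
- If $z=x_{j,s}$ and $z'\ne b$, then $\omega\le sK+W$. Since $s<i$, we have $\theta(z')\ge(s+1)K-2W$. The right side is at least $K-2W\ge q$.

Thus $g(Y)\ge d(v)$ in every case. □

By Lemma 5.1, a subset of $A\cup B$ is feasible for 2-SL exactly when it is feasible for Min-Rep. A solution containing any other node costs more than the feasible set $A\cup B$. So Min-Rep reduces to 2-SL, which proves Theorem 1.4.
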